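\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tL}{\tilde L}
\newcommand{\tV}{\tilde V}
\newcommand{\tf}{\tilde f}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\Var}{Var}

\title{The Exact Error Exponent of Spectral Clustering\\ under Uniform Edge Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering becomes cheaper when it is run on a random sample of the edges. He, Drineas and Khanna recently bounded the Frobenius error of this method with $O(n\log n)$ uniformly sampled edges, for graphs with a large structure ratio $\Upsilon$ and a bounded condition number $\kappa$. We determine how far their guarantee can be strengthened toward placing every vertex correctly. For all fixed $\Upsilon>2$ and $\kappa>1$, the worst-case fraction of vertices that a sample of $q$ edges displaces in the unnormalized Laplacian embedding is $(n/q)^{s_*+o(1)}$, for an explicit exponent $s_*=s_*(\Upsilon,\kappa)$. This law holds from $q\gg n\log n$ up to $q\approx n^{1+1/(s_*+1)}$, beyond which no vertex is displaced. Exact recovery therefore requires polynomially more than $n\log n$ edges, however large the constant $\Upsilon$ and however close $\kappa$ is to one. The lower bound uses a nearly regular graph whose bottom eigenspace is exactly the span of two balanced cluster indicators. It also holds for effective resistance sampling, although a semidefinite program recovers the clusters from $O(n\log n)$ edges. The upper bound holds for arbitrary well-clustered graphs and rests on a Stroock--Varopoulos inequality that uses both ends of the spectrum.
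\end{abstract}

\section{Introduction}

Spectral clustering maps each vertex to its row in the matrix of bottom $k$ Laplacian eigenvectors, and then groups the rows. On a large graph it is attractive to compute these eigenvectors from a random subgraph. Sampling by effective resistance preserves the whole Laplacian \cite{SS}, and He, Drineas and Khanna \cite{HDK} argue that uniform sampling is enough when the graph is well clustered. Their bounds involve the structure ratio $\Upsilon(k)=\lambda_{k+1}/\rho_G(k)$ and the condition number $\kappa=\lambda_n/\lambda_{k+1}$, and they ask for sharper sampling rates in terms of these two parameters.

Their guarantee is an average over vertices. Arguments of this kind show that a sample of $q$ edges misplaces at most about an $n/q$ fraction of the vertices. Stochastic block models suggest that much more is true. There the error of spectral clustering is exponentially small in the average degree \cite{Zhang}, and it vanishes at $O(n\log n)$ edges \cite{AFWZ,DLS}. This leads to the following question.

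\emph{If spectral clustering is perfect on a well-clustered graph, how many sampled edges keep it perfect, and how many vertices does it lose with fewer?}

The answer is a power law, whose exponent depends on exactly the two parameters of \cite{HDK}. For $\Upsilon>2$ and $\kappa>1$, define $s_*=s_*(\Upsilon,\kappa)\in(2,\infty)$ by
\begin{equation}\label{eq:sstar}
1-\frac{2}{s_*}=\frac{\arcosh\frac{\kappa+1-4/\Upsilon}{\kappa-1}}{\arcosh\frac{\kappa+1}{\kappa-1}} .
\end{equation}

\begin{theorem}[Informal version of Theorems~\ref{thm:lower} and~\ref{thm:upper}]
Consider graphs with structure ratio at least $\Upsilon$ and condition number at most $\kappa$. The number of uniformly sampled edges that is necessary and sufficient to keep every vertex near its place in the spectral embedding is
\[
n^{1+\frac{1}{s_*+1}+o(1)} .
\]
With a smaller budget $q\gg n\log n$, the worst-case number of displaced vertices is $n\,(n/q)^{s_*+o(1)}$.
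\end{theorem}

For example, $\Upsilon=4$ and $\kappa=2$ give $s_*\approx7.91$ and a threshold of about $n^{1.112}$ edges. As $\kappa\to\infty$ the exponent tends to $\Upsilon+\sqrt{\Upsilon^2-2\Upsilon}$. For every fixed $\Upsilon$ and $\kappa$, a sample of $n\,\mathrm{polylog}\,n$ edges can lead to $n/\mathrm{polylog}\,n$ misclassified vertices. This is consistent with a small Frobenius error, but it limits what such an error bound can be improved to.

\paragraph{Technical Contributions}
The result has three parts.

- \emph{A graph that amplifies sampling bias.} The sampled Laplacian is unbiased, but its eigenvectors have a bias of order $n/q$. We build a graph from levels of geometrically decreasing size, along which this bias grows geometrically until it overwhelms the cluster signal. The graph is fixed before sampling, and nobody alters the sample.

- \emph{An $\ell_s$ inequality that sees the condition number.} We bound the $\ell_s$ spectral gap of a Laplacian in terms of both ends of its $\ell_2$ spectrum. Applied to the second-order error of the embedding, this shows that no graph has a worse exponent than our example.

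- \emph{The source of the loss.} The exponent is the same for uniform, degree-based and effective resistance sampling. On the hard instances a semidefinite program succeeds with $O(n\log n)$ edges, so the loss occurs when eigenvectors are taken.

\section{Related Work}

\textbf{Sampling Well-Clustered Graphs.} The structure ratio was introduced by Peng, Sun and Zanetti \cite{PSZ}, whose structure theorem was sharpened by Macgregor and Sun \cite{MS}. Fetaya, Shamir and Ullman \cite{FSU} study clustering from uniformly sampled similarities. Sun and Zanetti \cite{SZ} show that degree-based sampling preserves cluster structure. Like \cite{HDK} and \cite{SS}, these works control eigenvalues, cuts or $\ell_2$ errors.

\textbf{Entrywise Eigenvector Analysis.} Abbe, Fan, Wang and Zhong \cite{AFWZ} prove entrywise bounds for random matrices of low expected rank. Lei \cite{Lei} and Deng, Ling and Strohmer \cite{DLS} treat Laplacians, and the latter reach the exact recovery threshold of the two-block model. The closest earlier work is by Bhaskara et al.\ \cite{BJKMMW}. They prove exact recovery by unnormalized spectral bisection when the expected matrix may have high rank, provided that all crossing pairs have the same edge probability. They also require either that all internal pairs have comparable probabilities, or that the internal degrees and the eigengap are $\Omega(\sqrt n)$. Their negative result concerns the normalized Laplacian. Our upper bound assumes no model for the edges, and at bounded $\kappa$ it never needs sample degree above $n^{1/3}$. Our lower bound shows that a polynomial degree is unavoidable in this generality. We know of no earlier work that determines the worst-case vertexwise error of edge sampling.

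\textbf{Origins of the Techniques.} That heterogeneous noise biases eigenvectors is known; see Liu, Wang and Wang \cite{LWW}. Guattery and Miller \cite{GM} use products of trees and paths to defeat spectral bisection on the full graph, whereas on our graph it fails only after sampling. Our levels are modelled on those of a regular tree, and identity \eqref{eq:beta} below is familiar from the $\ell_p$ theory of trees \cite{Kamber}. Lemma~\ref{lem:sv} refines the inequality of Stroock \cite{Stroock} and Varopoulos \cite{Varopoulos}. We also use the idea of subtracting a linearization \cite{AFWZ}, decoupling by a random partition \cite{Vershynin}, the approximation of resistances by degrees \cite{vLRH}, and Boppana's certificate \cite{Boppana}.

\section{Background}

Let $G$ be a simple unweighted graph on $n$ vertices with degrees $d_u$. For an edge $e=\{u,v\}$ put $\chi_e=\one_u-\one_v$. The Laplacian $L=\sum_e\chi_e\chi_e^T$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Unmarked norms are Euclidean or operator norms.

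\textbf{Structure Ratio and Condition Number.} Let
\[
\rho_G(k)=\min_{S_1,\dots,S_k}\ \max_i\ \frac{|\partial S_i|}{|S_i|},
\]
where the minimum is over partitions into $k$ nonempty sets and $\partial S$ is the set of edges leaving $S$. This normalization matches the unnormalized Laplacian used in the sampling analysis of \cite{HDK}. On regular graphs it gives the same structure ratio as conductance and the normalized Laplacian. Let $\mathcal G_k(\Upsilon,\kappa)$ be the class of graphs with
\[
\lambda_{k+1}>0,\qquad \lambda_{k+1}\ge\Upsilon\rho_G(k),\qquad \lambda_n\le\kappa\lambda_{k+1}.
\]
A vector $x$ that is constant on each part of an optimal partition has $x^TLx\le2\rho_G(k)\|x\|^2$. Hence $\lambda_k\le(2/\Upsilon)\lambda_{k+1}$ in this class.

\textbf{Sampling Rules.} Given scores $\tau_e$ and a budget $q$, we keep each edge independently with probability $p_e=\min\{1,q\tau_e/\sum_{e'}\tau_{e'}\}$ and give it weight $1/p_e$. The \emph{uniform}, \emph{degree} and \emph{resistance} rules use the scores $1$, $1/d_u+1/d_v$ and $\chi_e^TL^+\chi_e$. Tildes mark quantities computed from the sample. Throughout,
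\[
t=q/n,\qquad E=\tL-L=\sum_e\xi_e\chi_e\chi_e^T,
\]
where the $\xi_e$ are independent and centered.

All three rules satisfy $p_e\ge\min\{1,2t/\lambda_n\}$. Indeed, $G$ has at most $n\lambda_n/2$ edges, and the other two scores are at least $2/\lambda_n$ and sum to at most $n$. If $2t\ge\lambda_n$, the sample is $G$ itself. Otherwise $t\le n$, and once all weights are rescaled so that $\|L\|=O(1)$, every sampled edge has weight $O(1/t)$. In that case
\begin{equation}\label{eq:noise}
|\xi_e|\le\frac Ct,\qquad \sum_e\Var(\xi_e)\chi_e\chi_e^T\preceq\frac Ct I,\qquad \Pr(\|E\|\ge x)\le2ne^{-ctx^2}\quad(0<x\le1),
\end{equation}
where the last bound follows from the first two and Theorem~\ref{thm:tropp}.

\textbf{Displaced Vertices.} Let $V=[v_1,\dots,v_k]$, with rows $V_u$, and let $\mu=\max_u\|V_u\|$ be the radius of the embedding. The number of \emph{displaced} vertices is
\[
N_\epsilon=\min_{O\text{ orthogonal}}\ \#\{u:\ \|\tV_uO-V_u\|>\epsilon\mu\}.
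\]

\section{Results}

Our main result is the lower bound. If $f\in\{\pm1\}^n$ encodes two clusters, we say that a vector $x$ \emph{errs} at $u$ when $x_uf_u\le0$.

\begin{theorem}[Main result: lower bound]\label{thm:lower}
Fix $\Upsilon>2$, $\kappa>1$ and $\sigma>s_*(\Upsilon,\kappa)$. There is a constant $C$ with the following property. Let $q=q(n)$ satisfy $Cn\log n\le q\le n^{1+1/(\sigma+1)}$. For all large even $n$ there are a graph $G\in\mathcal G_2(\Upsilon,\kappa)$ and a vector $f\in\{\pm1\}^n$ with $f\perp\one$ such that:
\begin{enumerate}
\item the degrees of $G$ agree within a factor $1.01$, and $\operatorname{span}(v_1,v_2)=\operatorname{span}(\one,f)$;
\item under each of the three rules, with probability $1-o(1)$, every vector in $\operatorname{span}(\tilde v_1,\tilde v_2)$ errs on at least $n(n/q)^\sigma$ vertices.
\end{enumerate}
Part 2 also holds when the scores are the rank-$(n-2)$ resistances $\sum_{i\ge3}(\chi_e^Tv_i)^2/\lambda_i$ of \cite{HDK}.
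\end{theorem}

Part 2 covers every threshold cut of the sampled Fiedler vector, and hence sign rounding, sweep cuts and $2$-means. The next theorem shows that no graph does worse.

\begin{theorem}[Matching upper bound]\label{thm:upper}
Fix $k\ge2$, $\Upsilon>2$, $\kappa>1$ and $2<s<s_*(\Upsilon,\kappa)$. There is a constant $C$ such that for every $G\in\mathcal G_k(\Upsilon,\kappa)$, every $\epsilon\in(0,1]$ and each of the three rules:
\begin{enumerate}
\item if $q\ge Cn\log n/\epsilon^2$, then $\Ex N_\epsilon\le Cn\,\big(n/(\epsilon q)\big)^s$;
\item if $q\ge Cn^{1+1/(s+1)}\log n/\epsilon^2$, then $N_\epsilon=0$ with probability at least $1-n^{-s}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The exact exponent]\label{cor:exact}
Fix $\Upsilon>2$, $\kappa>1$, $\epsilon\in(0,1/2]$, $\alpha>0$ and one of the three rules. If $q/(n\log n)\to\infty$, then as $n\to\infty$ through even integers,
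\[
\max_{G\in\mathcal G_2(\Upsilon,\kappa)}\Ex N_\epsilon=
\begin{cases}
n\,(n/q)^{s_*+o(1)}&\text{if } q\le n^{1+\frac1{s_*+1}-\alpha},\\
o(1)&\text{if } q\ge n^{1+\frac1{s_*+1}+\alpha}.
\end{cases}
\]
\end{corollary}

A standard certificate shows that the samples in Theorem~\ref{thm:lower} still determine the clusters.

\begin{proposition}\label{prop:sdp}
Fix $\Upsilon>2$ and $\kappa>1$. Let $G\in\mathcal G_2(\Upsilon,\kappa)$ satisfy $Lf=\lambda_2f$ for some $f\in\{\pm1\}^n$ with $f\perp\one$. If $q\ge Cn\log n$, then under each of the three rules, with probability $1-o(1)$, the matrix $ff^T$ is the unique minimizer of $\operatorname{tr}(\tL X)$ subject to $X\succeq0$, $X\one=0$ and $X_{uu}=1$ for all $u$.
\end{proposition}

\emph{Proof idea:} The first-order perturbation of an eigenvector is a sum of independent terms, and it is small at every vertex. The second-order term has size about $1/t$ at a typical vertex, and its mean need not vanish. In our example, level $j$ holds about $nb^{-j}$ vertices, and the eigenvector equation multiplies this mean by about $b^{j/s_*}$ on that level. The signal is lost once $b^{j}\approx t^{s_*}$, which affects about $nt^{-s_*}$ vertices. In a simple graph a level must contain at least about $t$ vertices, so the construction ends at $t\approx n^{1/(s_*+1)}$. For the upper bound, we show that the second-order term is $O(1/t)$ in a normalized $\ell_s$ norm for every $s<s_*$. Full proofs are in the appendix.

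\subsection{The Funnel Graph}\label{sec:funnel}

Here and in the corresponding proofs, constants depend only on $\Upsilon,\kappa,\sigma$. Every $o(1)$ is uniform over vertices, edges and levels.

\textbf{Parameters.} By continuity, choose $\Upsilon'>\Upsilon$ and $\kappa'\in(1,\kappa)$ so that $\beta:=1/s_*(\Upsilon',\kappa')$ exceeds $1/\sigma$. Define $r$, $b>1$, $a$ and $\zeta$ by
\[
r=\frac{\kappa'-1}{\kappa'+1}=\frac{2\sqrt b}{b+1},\qquad a=\frac{1-r}{\Upsilon'},\qquad \zeta=\min\{r,1/200\}.
\]
Then $0<\beta<1/2$ and $0<2a<1-r$. Since $\arcosh(1/r)=\frac12\ln b$, definition \eqref{eq:sstar} becomes
\begin{equation}\label{eq:beta}
b^\beta+b^{1-\beta}=(b+1)(1-2a).
\end{equation}
Choose $\sigma'\in(1/\beta,\sigma)$ and $\delta\in(0,\beta)$ with $(\beta-\delta)\sigma'>1$. Put $J=\lceil\sigma'\log_bt\rceil$ and $D=nt^{-\sigma}\log t$. The assumed range of $q$ gives
\begin{equation}\label{eq:scales}
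\log n=O(t),\qquad t=o(D),\qquad Db^J=o(n),\qquad b^{-(\beta-\delta)J}=o(1/t).
\end{equation}

\textbf{Vertices.} Level $j\in\{0,\dots,J\}$ consists of two \emph{cells} $(j,+)$ and $(j,-)$, each of size $n_j=\nu_j+\nu_{j+1}$. To define the $\nu_j$, let $\nu$ solve $2\nu(1+1/b)\sum_{j=0}^Jb^{-j}=n$. Put $\nu_j=\lfloor\nu b^{-j}\rfloor$ for $1\le j\le J+1$, and choose the integer $\nu_0=\nu+O(J)$ so that there are exactly $n$ vertices. Thus $\nu_j=\nu b^{-j}(1+O(1/D))$ for all $j$. Let $f=\pm1$ on the cells $(j,\pm)$.

\textbf{Edges.} The graph imitates the following Markov chain $K$ on cells. The sign flips with probability $a$. Independently, the level moves according to
\[
(Px)_j=\frac{b\,x_{j-1}+x_{j+1}}{b+1},\qquad x_{-1}:=x_0,\quad x_{J+1}:=x_J .
\]
Let $D_1=\lfloor aD\rfloor$ and $D_2=\lfloor(1-a)D\rfloor$. A \emph{bundle} is a bipartite graph between two cells whose degrees on each side differ by at most one.
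\begin{itemize}
\item For $1\le j\le J$, join $(j-1,\pm)$ to $(j,\mp)$ by a bundle of $D_1\nu_j$ edges, and to $(j,\pm)$ by a bundle of $D_2\nu_j$ edges.
\item Join the two cells of level $0$ by a bundle of $D_1\nu_0$ edges, and those of level $J$ by a bundle of $D_1\nu_{J+1}$ edges.
\item Inside each cell $c$ of level $0$ or $J$, place a graph with degrees about $K(c,c)D$. In the single cell $(0,+)$, use $(K(c,c)+\zeta)D$ instead.
\end{itemize}
The extra edges in $(0,+)$ do not affect $Lf$. Their purpose is to make the sampling bias differ between the two clusters.

Let $\bar d_u=1+\zeta$ on $(0,+)$ and $\bar d_u=1$ elsewhere. Let $M$ be the operator that acts as $I-K$ on vectors that are constant on cells, and as $\operatorname{diag}(\bar d)$ on vectors with mean zero on every cell. For this graph we divide all edge weights by $D$, and $L,\tL,E,d_u,\lambda_i,\rho_G$ refer to the rescaled graph.

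\begin{lemma}[Structure of the funnel]\label{lem:graph}
For large even $n$, the edges can be chosen so that the following hold.
\begin{enumerate}
\item A vertex of cell $c$ has $K(c,c')D+O(1)$ neighbors in each cell $c'\ne c$. Also $d_u=\bar d_u+o(1)$ and $\|L-M\|=o(1)$.
\item $Lf=\lambda_2f$ with $\lambda_2=2D_1/D$, and $\lambda_3,\dots,\lambda_n\in[1-r-o(1),\,1+r+o(1)]$.
\item For each rule in Theorem~\ref{thm:lower}, $p_e=(1+o(1))c_n\pi_e\,t/D$, where $c_n=\Theta(1)$ does not depend on $e$. Here $\pi_e=1$ for the uniform rule, and $\pi_e=1/\bar d_u+1/\bar d_v$ for the others.
\end{enumerate}
\end{lemma}

Let $\|x\|_{(j)}$ be the root mean square of $x$ on level $j$, and let $\|x\|_*=\max_jb^{-\delta j}\|x\|_{(j)}$. The next two lemmas show that a Fiedler vector that classifies well must be bounded in this norm, and that the sampled one is not.

\begin{lemma}[Correct signs prevent growth]\label{lem:signs}
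There are constants $\eta,B>0$ such that the following holds when $n$ is large and $\|E\|\le\eta$. The bottom two eigenvalues of $\tL$ are simple, with eigenvectors $\one$ and $\tf=f+z$, where $z\perp\one,f$ and $\|z\|\le C\|Ef\|$. If some vector in $\operatorname{span}(\one,\tf)$ errs on fewer than $n_J/2$ vertices, then $\|z\|_*\le B$.
\end{lemma}

\begin{lemma}[Sampling forces growth]\label{lem:bias}
With $\eta$, $B$ and $z$ as above, $\Pr(\|E\|\le\eta\text{ and }\|z\|_*\le B)\to0$.
\end{lemma}

\subsection{Bounding the Second-Order Error}

For $s>2$ and $0<\ell<\ell'$, define
\[
\Gamma_s(\ell,\ell')=\frac{\ell'+\ell}2-\frac{\ell'-\ell}2\cosh\Big(\Big(1-\frac2s\Big)\arcosh\frac{\ell'+\ell}{\ell'-\ell}\Big).
\]
Then $\Gamma_s(\ell,\ell')\le\ell$, and $\Gamma_s(1,\kappa)>2/\Upsilon$ exactly when $s<s_*(\Upsilon,\kappa)$.

\begin{lemma}[Two-sided Stroock--Varopoulos inequality]\label{lem:sv}
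Let $Q$ be the Laplacian of a graph with nonnegative weights. Suppose that its principal submatrix on a set $T$ has spectrum in $[\ell,\ell']$. Then every $\psi\ge0$ supported on $T$ satisfies
\[
\sum_u\psi_u^{s-1}(Q\psi)_u\ge\Gamma_s(\ell,\ell')\,\|\psi\|_s^s .
\]
\end{lemma}

Letting $\ell'\to\infty$ recovers the classical constant $4(s-1)\ell/s^2$. The gain at finite $\ell'$ is what makes the exponent exact for every $\kappa$.

We apply this inequality after removing the first-order error. Let $G\in\mathcal G_k(\Upsilon,\kappa)$, rescaled so that $\lambda_{k+1}=1$, and assume \eqref{eq:noise}. For $i\le k$ let $R_i=\sum_{j>k}v_jv_j^T/(\lambda_j-\lambda_i)$, so that $\|R_i\|\le(1-2/\Upsilon)^{-1}$. Define
\[
Y=-[R_1Ev_1,\dots,R_kEv_k],\qquad W=EY-YV^TEV,\qquad \omega_u=\|W_u\|+\mu\|W\|_F .
\]
For a random scalar or vector $X$, write $\|X\|_{L^m}=(\Ex\|X\|^m)^{1/m}$.

\begin{lemma}[Moments of the first two orders]\label{lem:moments}
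For every vertex $u$ and $1\le m\le t/2$,
\[
\|Y_u\|_{L^m}\le C\mu\sqrt{m/t},\qquad \big\|\omega_u\,1_{\{\|E\|\le1\}}\big\|_{L^m}\le C\mu\,m/t,
\]
where $C$ depends only on $k,\Upsilon,\kappa$.
\end{lemma}

\section{Conclusion and Future Work}

On well-clustered graphs, the structure ratio and the condition number determine the exponent at which edge sampling loses vertices. Near-linear samples place most vertices correctly, but placing all of them takes $n^{1+1/(s_*+1)+o(1)}$ edges in the worst case. Computing effective resistances does not change this.

Our theorems concern the unnormalized Laplacian with $k$, $\Upsilon$ and $\kappa$ fixed. We have not treated the normalized embedding or parameters that grow with $n$. The example also needs a slight imbalance of degrees, because its leading bias term cancels when $\zeta=0$. The exponent for exactly regular graphs may therefore be larger. Finally, it would be useful to know whether a cheap correction of the sampled Laplacian removes the bias.

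\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Take the graph of Lemma~\ref{lem:graph}. The bisection $f$ shows that $\rho_G(2)\le\lambda_2/2\le a$. Hence the structure ratio is at least $(1-r-o(1))/a=\Upsilon'-o(1)$, and $\lambda_n/\lambda_3\le\frac{1+r}{1-r}+o(1)=\kappa'+o(1)$. So $G\in\mathcal G_2(\Upsilon,\kappa)$ for large $n$, and part 1 follows from the same lemma.

By Lemma~\ref{lem:graph}(3), the bounds \eqref{eq:noise} hold for all four rules. Thus $\|E\|\le\eta$ with probability $1-o(1)$ once $t\ge C\log n$. By Lemmas~\ref{lem:signs} and~\ref{lem:bias}, with probability $1-o(1)$ every vector in $\operatorname{span}(\tilde v_1,\tilde v_2)$ errs on at least $n_J/2$ vertices. Finally, $n_J/2=\Theta(nt^{-\sigma'})$ exceeds $nt^{-\sigma}$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Constants depend on $k,\Upsilon,\kappa,s$. If every $p_e$ equals one there is nothing to prove, so assume $t\le n$ and \eqref{eq:noise}, with $\lambda_{k+1}=1$. Put $\gamma=2/\Upsilon$. By continuity, fix $\eta\in(0,1/5)$ with
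\begin{equation}\label{eq:eta}
1-2\eta\ \ge\ \Gamma_s(1-2\eta,\kappa+\eta)\ \ge\ \gamma+3\eta .
\end{equation}
Let $\mathcal E$ be the event that $\|E\|\le c_0\epsilon$ and $\max_u\|Y_u\|\le\epsilon\mu/4$, where $c_0\le\eta$ is a small constant. Put $m_0=(s+3)\ln n$. By \eqref{eq:noise}, and by Markov's inequality applied to Lemma~\ref{lem:moments} with $m=m_0$, we have $\Pr(\mathcal E^c)\le n^{-s}/2$ when $t\ge C\log n/\epsilon^2$. We work on $\mathcal E$.

\emph{Step 1: the second-order error.} Let $U=V+Y$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_k)+V^TEV$, so that $\Sigma\preceq(\gamma+\eta)I$. Since $(L-\lambda_iI)R_i=I-VV^T$, expanding gives $\tL U-U\Sigma=W$. Therefore $Z=(I-\tV\tV^T)U$ satisfies
\begin{equation}\label{eq:Z}
\tL Z-Z\Sigma=W-\tV\tV^TW .
\end{equation}
Taking the inner product with $Z$ and using $\tilde\lambda_{k+1}\ge1-\eta$ gives $\|Z\|_F\le\|W\|_F/\eta$. Thus $\|Y\|_F$, $\|W\|_F$ and $\|Z\|_F$ are all $O(\|E\|)$. Choose $c_0$ so that they are at most $\eta\epsilon/2$.

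Let $\phi_u=\|Z_u\|$ and $H=\tV^TU$. Then $\tV H=U-Z$. Because $V^TY=0$, we also have $H^TH=I+Y^TY-Z^TZ$. So $\|H^{-1}\|\le2$, and the orthogonal polar factor $O$ of $H$ satisfies $\|H-O\|\le\epsilon/100$. It follows that $\|\tV_u\|\le3\mu+2\phi_u$. From $\tV O-V=Y-Z+\tV(O-H)$ we get $\|\tV_uO-V_u\|\le\epsilon\mu/2+2\phi_u$. Hence
\begin{equation}\label{eq:count}
N_\epsilon\le\#\{u:\phi_u>\epsilon\mu/4\}.
\end{equation}

\emph{Step 2: a scalar inequality.} The off-diagonal entries of $\tL$ are nonpositive, so Cauchy--Schwarz gives $\langle(\tL Z)_u,Z_u\rangle\ge\phi_u(\tL\phi)_u$. By \eqref{eq:Z}, whenever $\phi_u>0$,
\[
(\tL\phi)_u\le(\gamma+\eta)\phi_u+\|W_u\|+(3\mu+2\phi_u)\|W\|_F\le(\gamma+2\eta)\phi_u+3\omega_u .
\]
Let $\theta=\eta^{-3/2}\mu\|W\|_F$, and note that $\theta\le C\omega_u$ for every $u$. Put $\psi=\max\{\phi-\theta,0\}$, with support $T$. For $u\in T$ and every $v$ we have $\psi_u-\psi_v\le\phi_u-\phi_v$. Therefore
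\begin{equation}\label{eq:sub}
(\tL\psi)_u\le(\gamma+2\eta)\psi_u+C\omega_u\qquad(u\in T).
\end{equation}
The bound $\|Z\|_F\le\|W\|_F/\eta$ gives $|T|\le\eta/\mu^2$. So every $x$ supported on $T$ has $\|V^Tx\|^2\le\eta\|x\|^2$, and thus $x^TLx\ge(1-\eta)\|x\|^2$. Consequently the principal submatrix of $\tL$ on $T$ has spectrum in $[1-2\eta,\kappa+\eta]$.

\emph{Step 3: part 1.} Multiply \eqref{eq:sub} by $\psi_u^{s-1}$ and sum over $T$. Lemma~\ref{lem:sv}, \eqref{eq:eta} and H\"older's inequality give $\eta\|\psi\|_s^s\le C\|\psi\|_s^{s-1}\|\omega\|_s$. Since $\phi\le\psi+\theta$,
\begin{equation}\label{eq:ls}
\|\psi\|_s\le\|\phi\|_s\le C\|\omega\|_s .
\end{equation}
By \eqref{eq:count} and Lemma~\ref{lem:moments} with $m=s$,
\[
\Ex N_\epsilon\le C(\epsilon\mu)^{-s}\,\Ex\big[\|\omega\|_s^s\,1_{\mathcal E}\big]+n\Pr(\mathcal E^c)\le Cn(\epsilon t)^{-s},
\]
where the last step also uses $t\le n$.

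\emph{Step 4: part 2.} Let $\tilde w_{uv}$ be the sampled weights. Since $G$ is simple, each is at most $C/t$. For $u\in T$ we have $1-2\eta\le\tL_{uu}\le\kappa+\eta$. So \eqref{eq:sub}, \eqref{eq:eta} and H\"older's inequality give
\[
\eta\psi_u\le\sum_v\tilde w_{uv}\psi_v+C\omega_u\le\tL_{uu}^{1-1/s}(C/t)^{1/s}\|\psi\|_s+C\omega_u .
\]
With \eqref{eq:ls} this yields $\|\phi\|_\infty\le C(n/t)^{1/s}\|\omega\|_\infty$. By Lemma~\ref{lem:moments} with $m=m_0$, we have $\|\omega\|_\infty\le C\mu\log n/t$ outside a further event of probability at most $n^{-s}/2$. Then $\|\phi\|_\infty\le C\mu\,n^{1/s}t^{-1-1/s}\log n$. Under the hypothesis of part 2 this is at most $\epsilon\mu/4$, and \eqref{eq:count} gives $N_\epsilon=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with $s$ arbitrarily close to $s_*$. For the lower bound, apply Theorem~\ref{thm:lower} with $\sigma$ arbitrarily close to $s_*$. Its graph has $V=[\one,f]/\sqrt n$ and $\mu=\sqrt{2/n}$, so $\epsilon\mu<1/\sqrt n$. For any $O$, the second column of $\tV O$ lies in $\operatorname{span}(\tilde v_1,\tilde v_2)$, and every vertex at which it errs is displaced.
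\end{proof}

\subsection{Proof of Proposition~\ref{prop:sdp}}
\begin{proof}
Rescale so that $\lambda_3=1$. Either $E=0$, or \eqref{eq:noise} holds. In the latter case, \eqref{eq:noise} and the second bound of \eqref{eq:basic} below, with $x=\one_u$, $y=f$ and $m=2\ln n$, give $\|E\|+\|Ef\|_\infty<1-2/\Upsilon$ with probability $1-o(1)$.

Let $\Lambda$ be diagonal with $\Lambda_{uu}=\lambda_2+f_u(Ef)_u$. Then $(\tL-\Lambda)f=0$, and the form $\tL-\Lambda$ is positive definite on $\{\one,f\}^\perp$. A feasible $X$ has range in $\one^\perp$, so
\[
\operatorname{tr}(\tL X)=\operatorname{tr}\Lambda+\operatorname{tr}((\tL-\Lambda)X)\ge\operatorname{tr}\Lambda .
\]
Equality holds exactly when the range of $X$ is spanned by $f$, that is, when $X=ff^T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:graph}}
\begin{proof}[Proof of Part 1]
A cell of level $j$ meets exactly two bundles that change sign, and together they have $D_1n_j$ edges. We can therefore prescribe the degrees in all bundles so that every vertex has exactly $D_1$ neighbors of the opposite sign.

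Consider a bundle between cells $X$ and $X'$, with edge density $\varrho$. Its prescribed degrees are $\Theta(D)$. The two cells have comparable sizes, which are much larger than $D$ by \eqref{eq:scales}. Let $\varepsilon=(\log n/D)^{1/4}$, and draw a random bipartite graph of density $(1-\varepsilon)\varrho$. By Theorem~\ref{thm:tropp}, some outcome has all its degrees, and its adjacency matrix in operator norm, within $O(\sqrt{D\log n})$ of their expectations. Each vertex $u$ then lacks $h(u)$ edges, where $h(u)$ is $(1+o(1))\varepsilon$ times its prescribed degree. The totals $h(X)$ and $h(X')$ are equal.

By the max-flow min-cut theorem, the missing edges can be chosen among the non-edges provided that, for all $S\subseteq X$ and $S'\subseteq X'$,
\[
\#\{\text{non-edges between }S\text{ and }S'\}\ge h(S)+h(S')-h(X).
\]
This is trivial unless one of the two sets, say $S'$, has $h(S')>h(X)/2$. In that case $|S'|\ge|X'|/3$. Each $u\in S$ then has at least $|X'|/3-O(D)\ge h(u)$ non-neighbors in $S'$, so the left side is at least $h(S)$, which suffices. The added edges have maximum degree $o(D)$. Hence the adjacency matrix of the bundle is within $o(D)$ of the constant block $\varrho$.

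Inside the four end cells, take random graphs with the stated expected degrees. They satisfy the same concentration bounds.

The neighbor counts now follow from $\nu_j/n_j=b/(b+1)+O(1/D)$, and summing gives $d_u=\bar d_u+o(1)$. Each cell meets at most five blocks. So replacing all blocks by constant blocks changes the rescaled adjacency matrix by $o(1)$ in norm. The resulting matrix annihilates vectors with mean zero on every cell. On vectors constant on cells it acts as $K+\operatorname{diag}(\bar d)-I$, up to $o(1)$. Thus $\|L-M\|=o(1)$.
\end{proof}

\begin{proof}[Proof of Part 2]
Every vertex has $D_1$ neighbors of the opposite sign, so $Lf=(2D_1/D)f$. On the differences $x_j-x_{j-1}$, $1\le j\le J$, the operator $P$ acts as a tridiagonal matrix with zero diagonal and off-diagonal entries $b/(b+1)$ and $1/(b+1)$. This matrix is similar to a symmetric one with off-diagonal entries $r/2$. So $P$ has one eigenvalue $1$, and the rest lie in $[-r,r]$.

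The eigenvalues of $K$ are those of $P$ and those of $(1-2a)P$. Since $\zeta\le r$, the operator $M$ has simple eigenvalues $0$ and $2a$, and the rest lie in $[1-r,1+r]$. The chain $K$ is reversible for the weights $b^{-j}$, which are proportional to $n_j$ up to factors $1+O(1/D)$. Conjugating $M$ by a diagonal matrix $I+O(1/D)$ therefore makes it symmetric. The claim follows from part 1 and Weyl's inequality.
\end{proof}

\begin{proof}[Proof of Part 3]
Write $L=\Delta-A$, with $\Delta$ the degree matrix. For $e=\{u,v\}$ let $x=\Delta^{-1}\chi_e$. The columns of $A$ have norm $O(D^{-1/2})$, so $\|Lx-\chi_e\|=o(1)$. Since $\|L^+\|=O(1)$,
\[
\chi_e^TL^+\chi_e=x^TLx+o(1)=1/\bar d_u+1/\bar d_v+o(1).
\]
The rank-$(n-2)$ resistance differs from this by $(\chi_e^Tf)^2/(n\lambda_2)=o(1)$. So in every rule the scores are proportional to $(1+o(1))\pi_e$. The graph has $\Theta(nD)$ edges and $t=o(D)$, which gives the claim.
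\end{proof}

\subsection{Proof of Lemma~\ref{lem:signs}}
\begin{proof}
The constants $C$ below do not depend on $\eta$. For small $\eta$, Weyl's inequality gives $0<\tilde\lambda_2<\tilde\lambda_3$ and $|\tilde\lambda_2-\lambda_2|\le\eta$. On $\{\one,f\}^\perp$ the form $\tL-\tilde\lambda_2I$ is at least a positive constant. So the second eigenvector is not orthogonal to $f$, and it can be scaled to $\tf=f+z$. From
\[
0=z^T(\tL-\tilde\lambda_2I)\tf=z^TEf+z^T(\tL-\tilde\lambda_2I)z
\]
we get $\|z\|\le C\|Ef\|$. In particular $\|\tf\|_{(0)}\le C$.

Let $N=\|\tf\|_*$. We have $(M-2aI)\tf=F\tf$, where $F=M-\tL+(\tilde\lambda_2-2a)I$ has norm at most $3\eta$ for large $n$. The matrix $F$ only couples equal or adjacent levels, and adjacent levels have comparable sizes. Hence
\begin{equation}\label{eq:local}
\|(M-2aI)\tf\|_*\le C\eta N .
\end{equation}
For $u$ in cell $(j,\pm)$, write $\tf_u=x_j\pm y_j+w_u$, where $w$ has mean zero on every cell. The three components are orthogonal on each level, and $M$ preserves each type. So \eqref{eq:local} holds for each component separately.

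On $w$, the operator $M-2aI$ is multiplication by $\bar d_u-2a\ge1-2a$. This gives $\|w\|_*\le C\eta N$. On $y$ it acts as $(1-2a)(I-P)$, so $|((I-P)y)_i|\le C\eta Nb^{\delta i}$. For $1\le j\le J$, telescoping gives
\[
y_j-y_{j-1}=(b+1)\sum_{i=j}^Jb^{\,j-i-1}((I-P)y)_i .
\]
Since $\delta<1$, this is at most $C\eta Nb^{\delta j}$ in absolute value. Since $\delta>0$, summing over levels yields
\begin{equation}\label{eq:odd}
|y_j|+2\|w\|_{(j)}\le C+C\eta Nb^{\delta j}.
\end{equation}

Now suppose that $\alpha\tf+\alpha'\one$ errs on fewer than $n_J/2$ vertices. By Chebyshev's inequality, at least half the vertices of each cell in level $j$ have $|w_u|\le2\|w\|_{(j)}$. So each cell contains such a vertex at which there is no error. It follows that $\alpha\ne0$, and that $\theta=-\alpha'/\alpha$ lies between the values of $\tf$ at the two chosen vertices of level $j$. Therefore
\[
|x_j-\theta|\le|y_j|+2\|w\|_{(j)}\qquad(0\le j\le J).
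\]
Taking $j=0$ shows that $|\theta|\le C$. With \eqref{eq:odd} we obtain $N\le C+C\eta N$. For small $\eta$ this gives $N\le2C$, and so $\|z\|_*\le B:=2C+1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}
\begin{proof}
Write $\lambda=\lambda_2$ and $L=\Delta-A$. By Lemma~\ref{lem:graph}(3),
\[
\Var\xi_e=\frac{1+o(1)}{c_n\pi_e\,tD},\qquad \Ex\xi_e^4\le\frac C{t^3D}.
\]
By independence, every quadratic form $X=\sum_{e,e'}c_{ee'}\xi_e\xi_{e'}$ therefore satisfies
\begin{equation}\label{eq:quad}
\Ex X=\sum_ec_{ee}\Var\xi_e,\qquad \Var X\le\frac C{t^3D}\sum_ec_{ee}^2+\frac C{t^2D^2}\sum_{e\ne e'}c_{ee'}^2 .
\end{equation}

\emph{Step 1: a test vector.} Define $g_{-1}=g_0=1$ and $bg_{j-1}+g_{j+1}=(b+1)(1-2a)g_j$ for $j\ge0$. Then $g_0-g_1=2a(b+1)\neq0$. By \eqref{eq:beta} the characteristic roots are $b^\beta$ and $b^{1-\beta}$. So $|g_j|\le CG_j$, where $G_j=b^{(1-\beta)j}$.

Regard $g$ as the vector equal to $g_j$ on both cells of level $j$, so that $g\perp f$. By Lemma~\ref{lem:graph}, the entries of $(L-\lambda I)g$ are $O(G_j/D)$ on each level $j<J$, and $O(G_J)$ on level $J$. Put
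\[
S=(\Delta-\lambda I)^{-1},\qquad h=SEg,\qquad \hat g=g-h .
\]
The matrix $S$ is diagonal and bounded. The choice of $h$ cancels the term $Eg$, leaving
\[
(\tL-\lambda I)\hat g=(L-\lambda I)g+Ah-Eh .
\]
Let $u$ lie in level $j$. We have $h_u=(S\one_u)^TEg$ and $(Ah)_u=(SA\one_u)^TEg$. Both involve only edges with $|\chi_e^Tg|\le CG_j$, and $\|SA\one_u\|^2=O(1/D)$. So \eqref{eq:noise} gives $\Ex h_u^2\le CG_j^2/t$ and $\Ex(Ah)_u^2\le CG_j^2/(tD)$.

Next, $(Eh)_u$ is a quadratic form with coefficients $(\one_u^T\chi_e)(\chi_e^TS\chi_{e'})(\chi_{e'}^Tg)$. It has $O(D)$ nonzero diagonal coefficients and $O(D^2)$ nonzero off-diagonal ones, each of size $O(G_j)$. By \eqref{eq:quad}, $\Ex(Eh)_u^2\le CG_j^2/t^2$. Since $t\le D$, we conclude that
\begin{equation}\label{eq:resid}
\Ex\|h\|_{(j)}\le\frac{CG_j}{\sqrt t},\qquad
\Ex\|(\tL-\lambda I)\hat g\|_{(j)}\le\begin{cases}CG_j/t,&j<J,\\ CG_J,&j=J.\end{cases}
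\end{equation}

\emph{Step 2: the bias.} We claim that for some constant $c>0$,
\begin{equation}\label{eq:main}
|\hat g^TEf|\ge cn/t\quad\text{with probability }1-o(1).
\end{equation}
Write $\hat g^TEf=g^TEf-X$, where $X=g^TESEf$. By \eqref{eq:scales}, $\sum_jn_jG_j^2\le Cnb^J=o(n^2/t)$. The term $g^TEf$ is centered, with variance at most $Ct^{-1}\sum_jn_jG_j^2=o(n^2/t^2)$. The coefficients of $X$ vanish unless $e$ and $e'$ share a vertex, so \eqref{eq:quad} gives $\Var X\le Ct^{-2}\sum_jn_jG_j^2=o(n^2/t^2)$. It remains to evaluate
\[
\Ex X=\sum_{e=\{u,v\}}\Var(\xi_e)\,(\chi_e^Tg)(\chi_e^Tf)\,(S_{uu}+S_{vv}).
\]
Only edges that change both level and sign contribute. The bundle from $(j-1,\pm)$ to $(j,\mp)$ contributes
\[
\pm(1+o(1))\,\frac{2a\,\nu_j(g_{j-1}-g_j)}{c_nt}\,\Lambda_j^\pm,\qquad
\Lambda_j^\pm=\frac1{\pi_e}\Big(\frac1{\bar d_u-2a}+\frac1{\bar d_v-2a}\Big),
\]
where $e=\{u,v\}$ is any edge of that bundle. This contribution is $O(nb^{-\beta j}/t)$, so the error terms sum to $o(n/t)$. For $j\ge2$ we have $\Lambda_j^+=\Lambda_j^-$, and the main terms cancel. Hence
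\[
\Ex X=\frac{2a\,\nu_1(g_0-g_1)}{c_nt}\,(\Lambda_1^+-\Lambda_1^-)+o(n/t).
\]
The difference $\Lambda_1^+-\Lambda_1^-$ is a negative constant. For the uniform rule it equals $\frac1{1+\zeta-2a}-\frac1{1-2a}$. For the other rules, $\Lambda_1^-=\frac1{1-2a}$, while $\Lambda_1^+$ is an average, with positive weights, of $\frac1{1-2a}$ and the smaller number $\frac{1+\zeta}{1+\zeta-2a}$. Since $\nu_1=\Theta(n)$, Chebyshev's inequality proves \eqref{eq:main}.

\emph{Step 3: a slowly growing eigenvector cannot absorb the bias.} Suppose that $\|E\|\le\eta$. The eigenvector equation reads $Ef+(\tL-\lambda I)z=(\tilde\lambda_2-\lambda)\tf$. Pairing it with $f$ and with $\hat g$ gives
\begin{align}
(\tilde\lambda_2-\lambda)\,n&=f^TEf+z^TEf,\label{eq:pairf}\\
\hat g^TEf&=-z^T(\tL-\lambda I)\hat g+(\tilde\lambda_2-\lambda)(\hat g^Tz-h^Tf).\label{eq:pairg}
\end{align}
By \eqref{eq:noise}, both $\Ex\|Ef\|^2$ and $\Ex(f^TEf)^2$ are $O(n/t)$. Write $O_P$ and $o_P$ for bounds in probability. Then $\|z\|=O_P(\sqrt{n/t})$, and \eqref{eq:pairf} gives $\tilde\lambda_2-\lambda=O_P(1/t)$. It thus suffices to show that the event
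\[
\mathcal B=\{\|E\|\le\eta,\ \|z\|_*\le B,\ \|z\|\le\sqrt n\,t^{-1/4}\}
\]
has probability $o(1)$.

On $\mathcal B$ we have $\|z\|_{(j)}\le\alpha_j:=\min\{Bb^{\delta j},\,Cb^{j/2}t^{-1/4}\}$. The numbers $\alpha_j$ are deterministic. Since $\delta<\beta$ and $t\to\infty$, dominated convergence gives $\sum_jb^{-\beta j}\alpha_j\to0$. Apply Cauchy--Schwarz on each level, together with \eqref{eq:resid} and $n_jG_j\le Cnb^{-\beta j}$. This gives
\begin{align*}
\Ex\big[|z^T(\tL-\lambda I)\hat g|\,1_{\mathcal B}\big]&\le\frac{Cn}t\sum_{j<J}b^{-\beta j}\alpha_j+Cn\,b^{-(\beta-\delta)J}=o(n/t),\\
\Ex\big[|\hat g^Tz-h^Tf|\,1_{\mathcal B}\big]&\le Cn\sum_jb^{-\beta j}\big(\alpha_j+t^{-1/2}\big)=o(n),
\end{align*}
where the first line uses \eqref{eq:scales}. By \eqref{eq:pairg}, $|\hat g^TEf|\,1_{\mathcal B}=o_P(n/t)$. Together with \eqref{eq:main}, this forces $\Pr(\mathcal B)\to0$.
\end{proof}

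\subsection{Proof of Lemma~\ref{lem:sv}}
\begin{proof}
Put $\alpha=1-2/s\in(0,1)$, $\theta=\arcosh\frac{\ell'+\ell}{\ell'-\ell}$ and $\tau=\pi/\theta$. Define
\[
c_1=\frac{\alpha\sinh\alpha\theta}{\sinh\theta}\in(0,1),\qquad \Psi(x)=\cosh\alpha x-1-c_1(\cosh x-1),\qquad c_2=\frac{\Psi(\theta)}2 .
\]
The ratio $\varrho(x)=\sinh\alpha x/\sinh x$ is strictly decreasing for $x>0$, and $\Psi'(x)=\alpha(\varrho(x)-\varrho(\theta))\sinh x$. So $\Psi$ increases on $[0,\theta]$ and decreases afterwards. In particular $c_2>0$.

\emph{Step 1: a scalar inequality.} We show that
\begin{equation}\label{eq:scalar}
\Psi(x)\le c_2(1-\cos\tau x)\qquad(x\ge0).
\end{equation}
We use the following fact twice. If a function vanishes at $0$ and at $\theta$, and its derivative is a positive function times a nonincreasing one, then it is nonnegative on $[0,\theta]$.

The function $\Omega=\Psi''\sin\tau x-\tau\Psi'\cos\tau x$ vanishes at both ends, and
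\[
\Omega'=\sin\tau x\,\sinh x\,\big[\alpha(\alpha^2+\tau^2)\varrho(x)-c_1(1+\tau^2)\big].
\]
Hence $\Omega\ge0$, which means that $\Psi'/\sin\tau x$ is nondecreasing on $(0,\theta)$. The function $c_2(1-\cos\tau x)-\Psi$ also vanishes at both ends, and its derivative is $\sin\tau x\,[c_2\tau-\Psi'/\sin\tau x]$. This proves \eqref{eq:scalar} on $[0,\theta]$.

For $0\le y\le\theta$,
\[
\Psi(\theta+y)-\Psi(\theta-y)=2\sinh\alpha\theta\,(\sinh\alpha y-\alpha\sinh y)\le0 .
\]
The right side of \eqref{eq:scalar} is symmetric about $\theta$, so the inequality extends to $[0,2\theta]$. For $x\ge2\theta$ we have $\Psi(x)\le\Psi(2\theta)\le0$.

\emph{Step 2: summing over edges.} By interlacing, we may assume that $T$ is the support of $\psi$. Scale $\psi$ so that $h=\psi^{s/2}$ is a unit vector. For complex $z$ put
\[
F(z)=\sum_{u,v\in T}Q_{uv}h_u^{1+z}h_v^{1-z}=F(0)-\sum_{\{u,v\}\subseteq T}m_{uv}\big(\cosh(zx_{uv})-1\big),
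\]
where $m_{uv}=-2Q_{uv}h_uh_v\ge0$ and $x_{uv}=|\ln(h_u/h_v)|$ for $u\ne v$. The quantity to be bounded is $F(\alpha)$.

The spectral hypothesis gives $F(0)\ge\ell$. Applied to the complex unit vector $h^{1+i\tau}$, it gives $F(i\tau)\le\ell'$. Also $F(1)\ge0$, because the submatrix has nonnegative row sums. Summing \eqref{eq:scalar} at the points $x_{uv}$ with weights $m_{uv}$ yields
\[
F(0)-F(\alpha)\le c_1\big(F(0)-F(1)\big)+c_2\big(F(i\tau)-F(0)\big).
\]
Therefore $F(\alpha)\ge(1-c_1)\ell-c_2(\ell'-\ell)$. Since $\ell=\frac{\ell'-\ell}2(\cosh\theta-1)$, the right side equals $\ell-\frac{\ell'-\ell}2(\cosh\alpha\theta-1)=\Gamma_s(\ell,\ell')$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}
\begin{proof}
For a set $F$ of edges, let $E_F=\sum_{e\in F}\xi_e\chi_e\chi_e^T$. For fixed vectors $x,y$ and $1\le m\le t$, Theorem~\ref{thm:pinelis} gives
\begin{equation}\label{eq:basic}
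\|E_Fx\|_{L^m}\le C\sqrt{m/t}\,\|x\|,\qquad \|x^TE_Fy\|_{L^m}\le C\sqrt{m/t}\,\|x\|\,\|y\|_\infty .
\end{equation}
Indeed, by \eqref{eq:noise} the summands of $E_Fx$ have norm at most $C\|x\|/t$ and total variance at most $C\|x\|^2/t$. The second bound follows in the same way from $|\chi_e^Ty|\le2\|y\|_\infty$.

We have $Y_{ui}=-(R_i\one_u)^TEv_i$ and $\|v_i\|_\infty\le\mu$, so \eqref{eq:basic} gives the bound on $Y_u$ for all $m\le t$. It also bounds the $L^m$ norms of $\|Y\|_F$ and $\|V^TEV\|_F$ by $C\sqrt{m/t}$. By Cauchy--Schwarz, the term $YV^TEV$ contributes at most $C\mu m/t$ to $\|\omega_u\|_{L^m}$ when $2m\le t$.

The $i$th column of $EY$ is $-ER_iEv_i$. Averaging over a uniformly random set $F$ of edges,
\[
ER_iE=T_i+4\operatorname*{avg}_F\,E_FR_iE_{F^c},\qquad T_i=\sum_e\xi_e^2(\chi_e^TR_i\chi_e)\chi_e\chi_e^T .
\]
For each $F$, the matrices $E_F$ and $E_{F^c}$ are independent. Conditioning on one of them and applying \eqref{eq:basic} twice gives
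\[
\|E_FR_iE_{F^c}v_i\|_{L^m}\le Cm/t,\qquad \|(R_iE_F\one_u)^TE_{F^c}v_i\|_{L^m}\le C\mu m/t .
\]
By Minkowski's inequality, these bounds pass to the average over $F$.

Finally, let $w_e$ and $\tilde w_e$ be the weights of $e$ in $L$ and $\tL$. Then $\xi_e^2\le C(w_e+\tilde w_e)/t$. When $\|E\|\le1$, the weighted degrees in both graphs are $O(1)$. So the symmetric matrix $T_i$ has absolute row sums at most $C/t$. Hence $\|T_iv_i\|\le C/t$ and $\|T_iv_i\|_\infty\le C\mu/t$. Summing over $i\le k$ completes the proof.
\end{proof}

\section{Useful theorems}

\begin{theorem}[Matrix Bernstein \cite{Tropp}]\label{thm:tropp}
Let $X_i$ be independent centered symmetric $n\times n$ matrices with $\|X_i\|\le R$ and $\|\sum_i\Ex X_i^2\|\le v$. Then for all $x>0$,
\[
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).
\]
\end{theorem}

\begin{theorem}[Vector Bernstein, moment form \cite{Pinelis}]\label{thm:pinelis}
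Let $X_i$ be independent centered vectors in a Euclidean space with $\|X_i\|\le R$ and $\sum_i\Ex\|X_i\|^2\le v$. Then for all $m\ge1$ and an absolute constant $C$,
\[
\Big\|\sum_iX_i\Big\|_{L^m}\le C\big(\sqrt{mv}+mR\big).
\]
\end{theorem}

\end{document}
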